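# An Exact Separation Principle for Data-Driven Predictive Control with Gaussian ARX Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Final Control Error (FCE) is the posterior mean of the quadratic cost of a predictive controller. The separation principle of Chiuso, Fabris, Breschi and Formentin expresses it through the posterior mean and covariance of the predictor coefficients, but only after freezing a weight that depends on those coefficients. We remove this approximation for finite-order ARX predictors with a Gaussian posterior, and obtain a finite formula that is exact for every horizon and data length. If the posterior covariance is a sum of $\kappa$ Kronecker products, then for fixed $\kappa$ the formula can be evaluated in time polynomial in the horizon, the order and the numbers of inputs and outputs. The non-informative prior has $\kappa=1$. The degree of the polynomial is linear in $\kappa$, which is optimal under the Exponential Time Hypothesis, and exact evaluation is #P-hard when $\kappa$ is unrestricted. An example shows that the terms lost by freezing can be as large as the regularizer itself.

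## 1 Introduction

Data-driven predictive control (DDPC) chooses inputs by optimizing a finite-horizon cost built from recorded trajectories [2, 6]. With noisy records the cost must be regularized, and performance then depends on how the penalties are tuned [7]. Chiuso, Fabris, Breschi and Formentin [5] proposed to minimize instead the conditional mean of the cost given the data, which they called the Final Control Error. Their *separation principle* [5, Theorem 1] splits it into a certainty equivalence term and a tuning-free regularizer. Both are explicit in the posterior mean and covariance of the one-step predictor.

That theorem multiplies the tracking error by a matrix $W$ that makes it affine in the unknown coefficients. It compensates with the weight $Q=W^{-\top}Q_oW^{-1}$, and then averages with $Q$ treated as known. However, $W$ contains the unknown autoregressive coefficients. For a horizon $T$, the original cost is a polynomial of degree up to $2T$ in the coefficients, and the theorem evaluates a quadratic surrogate of it.

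Later work has either kept the exact cost as an integral or approximated it. Grimaldi et al. [11] show that the whole posterior provides a separation for any data length, and derive explicit costs in particular scenarios. He et al. [12] study a related Bayes rule and note that its integrals generally require sampling. Liu and Jansson [13] linearize the multi-step predictor, and point out a cross term that they neglect. Chiuso, Dörfler and Moffat [4] use an approximate decomposition online, and [14] develops local expansions for the first control action. To the best of our knowledge, no exact polynomial-time evaluation was known for general horizons. A direct Gaussian moment expansion involves $(2T-1)!!$ pairings, more than $10^{23}$ for the horizon $T=20$ used in [5].

Our contributions, all for ARX predictors of finite order, are the following.

- For Gaussian posteriors we prove an **exact separation principle** (Theorem 1). It covers any horizon, data length and number of outputs, and it also yields higher posterior moments of the cost.
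- We determine its **complexity** in terms of the number $\kappa$ of Kronecker products in the posterior covariance. The running time is polynomial of degree $O(\kappa)$, with $\kappa=1$ for the non-informative prior of [5]. Exact evaluation is #P-hard in general, and degree $o(\kappa)$ is impossible under the Exponential Time Hypothesis (Theorem 2).
- For **one output** and a Gaussian posterior, we give a much cheaper exact formula (Theorem 3).
- For any posterior concentrating at rate $N^{-1/2}$, where $N$ is the data length, we give the **full correction of order $1/N$** (Proposition 1). Omitting part of it can make the regularized controller worse than certainty equivalence (Section 7).

The proof of Theorem 1 borrows the supersymmetry method [8], which has produced exact averages of determinant ratios for non-Hermitian random matrices [9, 10]. We use it in a finite algebraic form, proved from scratch, that gives an algorithm. The tractability of integrals involving a bounded number of quadratic forms is an idea due to Barvinok [1].

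Section 2 states the problem and Section 3 the assumptions. Section 4 presents the separation principle and the lower bound, and Section 5 treats one output. Sections 6 and 7 compare with earlier formulas, and Section 8 concludes. The longer proofs are in the Appendix.

**Notation.** We write $\|x\|_Q^2=x^\top Qx$. The operator $\mathrm{col}$ stacks vectors, $\mathrm{vec}$ stacks the columns of a matrix, and $\otimes$ is the Kronecker product. The symbol $\delta_{ab}$ is the Kronecker delta, and $O_P$ denotes order in probability.

## 2 The data-driven control problem

Consider a plant with input $u(s)\in\mathbb R^m$ and output $y(s)\in\mathbb R^p$, and let $z(s)=\mathrm{col}(y(s),u(s))$. At time $t$, let $u_f=\mathrm{col}(u(t),\dots,u(t+T-1))$. Let $\bar y_f(u_f)$ be the prediction of $\mathrm{col}(y(t),\dots,y(t+T-1))$ made by the true model from the known initial condition. For references $y_r,u_r$ and weights $Q_o,R\succ0$, the model-based cost is

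$$L_t(u_f)=\|y_r-\bar y_f(u_f)\|_{Q_o}^2+\|u_r-u_f\|_R^2 .$$

The model is unknown, and a record $\mathcal D$ of length $N$ is available. The following problem was posed in [5].

**Problem 1.** Minimize $FCE(u_f):=\mathbb E[L_t(u_f)\mid\mathcal D]$ subject to $u_f\in\mathcal U_f$ and $\mathbb E[\bar y_f(u_f)\mid\mathcal D]\in\mathcal Y_f$.

## 3 Assumptions on the predictor and its posterior

Let $\varphi(s)=\mathrm{col}(z(s-1),\dots,z(s-\rho))\in\mathbb R^d$, where $d=(m+p)\rho$.

**Assumption 1.** The plant satisfies $y(s)=\Theta\varphi(s)+e(s)$, where $e(s)$ has zero mean given $\Theta$ and the past. Here $\Theta=[\phi_1\ \cdots\ \phi_\rho]\in\mathbb R^{p\times d}$ and $\phi_k=[\phi_k^y\ \ \phi_k^u]$.

This is the truncated model on which the formulas of [5] are computed. The order $\rho$ is arbitrary and stability is not required. Set $\theta=\mathrm{vec}\,\Theta$, and denote its conditional mean and covariance given $\mathcal D$ by $\bar\theta=\mathrm{vec}\,\bar\Theta$ and $\Sigma_\theta$. Write

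$$\Sigma_\theta=\sum_{\ell=1}^{\kappa}S_\ell\otimes\Lambda_\ell,\qquad S_\ell\in\mathbb R^{d\times d},\quad\Lambda_\ell\in\mathbb R^{p\times p}. \tag{1}$$

The factors need not be symmetric. Every covariance has this form with $\kappa\le p^2$, and a shortest decomposition is a rank factorization of a rearrangement of $\Sigma_\theta$ [17].

**Assumption 2.** Given $\mathcal D$, the vector $\theta$ is Gaussian.

**Remark 1 (When $\kappa=1$).** Suppose that the innovations are independent $\mathcal N(0,\sigma^2I_p)$ and that the first $\rho$ samples only fix the initial condition. A prior $\mathcal N(0,K\otimes I_p)$, which gives all outputs the same kernel, leads to a Gaussian posterior with

$$\Sigma_\theta=\Big(\sigma^{-2}\sum_s\varphi(s)\varphi(s)^\top+K^{-1}\Big)^{-1}\otimes I_p .$$

The non-informative case [5, Lemma 1] is $K^{-1}=0$. For $p=1$, every covariance has $\kappa=1$.

Let $F$ be the matrix that shifts the blocks of $\varphi$ down by one place. Let $C=[I_p\ 0]\in\mathbb R^{p\times d}$, and let $B\in\mathbb R^{d\times m}$ insert an input into the first block. Put $A=F+C^\top\Theta$. Then

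$$x_0=\varphi(t),\qquad x_{h+1}=Ax_h+Bu(t+h),\qquad \bar y_f=\mathrm{col}(Cx_1,\dots,Cx_T). \tag{2}$$

Replacing $\Theta$ by $\bar\Theta$ defines $\bar A$, $\hat x_h$ and $\hat y_f$.

Let $W\in\mathbb R^{pT\times pT}$ be block lower triangular Toeplitz with first block column $\mathrm{col}(I_p,-\phi_1^y,\dots,-\phi_{T-1}^y)$, where $\phi_k=0$ for $k>\rho$. Let $\bar W$ be its value at $\bar\theta$, and $\bar Q=\bar W^{-\top}Q_o\bar W^{-1}$. The quantity evaluated in [5, Theorem 1 and Remark 4] is the *frozen-weight cost*

$$FCE_{\rm fr}(u_f)=\mathbb E\big[\|W(y_r-\bar y_f)\|_{\bar Q}^2\mid\mathcal D\big]+\|u_r-u_f\|_R^2 . \tag{3}$$

It equals the FCE when $W$ is known.

## 4 An exact separation principle for DDPC

By (2), Problem 1 is determined by the cases $n=1,2$ of the moments

$$\mathcal M_{h_1,\dots,h_n}:=\mathbb E[A^{h_1}\otimes\cdots\otimes A^{h_n}\mid\mathcal D],\qquad 0\le h_a\le T .$$

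We express them through one deterministic matrix. Its entries are polynomials in auxiliary symbols, and the number of these symbols depends only on $n$ and $\kappa$.

Each symbol is *even* or *odd*. Even symbols commute with all symbols. Odd symbols anticommute with one another and square to zero. A monomial has the parity of its number of odd factors.

Given pairs $(\omega_i,\bar\omega_i)$, each made of two symbols of equal parity, define the *bracket* $\langle\cdot\rangle_\omega$ as follows. It is linear and treats all other symbols as constants. It annihilates every monomial in which some $\omega_i$ and $\bar\omega_i$ have different degrees, and

$$\Big\langle\prod_i(\omega_i\bar\omega_i)^{k_i}\Big\rangle_\omega=\prod_ik_i!\qquad(k_i\le1\text{ for odd pairs}). \tag{4}$$

Fix $n\ge1$. For $a\in\{1,\dots,2n\}$, let $|a|=0$ if $a\le n$ and $|a|=1$ otherwise. Put $\epsilon_a=(-1)^{|a|}$ and $\epsilon_{ab}=(-1)^{|a||b|}$. Let $\mathcal R$ be the real algebra generated by:

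- even symbols $\zeta_1,\dots,\zeta_n$, subject to $\zeta_a^{T+1}=0$;
- pairs $(\omega_{\ell ab},\bar\omega_{\ell ab})$ of parity $|a|+|b|$, for $1\le\ell\le\kappa$ and $1\le a\le b\le2n$.

Set $\zeta_{a+n}=\zeta_a$, and set $\omega_{\ell ab}=\bar\omega_{\ell ab}=0$ for $a>b$. With $\Delta=\mathrm{diag}(\zeta_1,\dots,\zeta_{2n})$ and $V_\ell=C^\top\Lambda_\ell C$, define

$$\mathcal H=\begin{bmatrix}\Delta\otimes\bar A&\mathcal H^+\\ \mathcal H^-&\Delta\otimes\bar A^\top\end{bmatrix}\in\mathcal R^{4nd\times4nd}, \tag{5}$$

where the $d\times d$ blocks of $\mathcal H^\pm$ are

$$\begin{aligned}
\mathcal H^+_{ab}&=\frac{\epsilon_b}{1+\delta_{ab}}\sum_\ell\big(\epsilon_{ab}\,\zeta_a\,\omega_{\ell ab}V_\ell+\zeta_b\,\omega_{\ell ba}V_\ell^\top\big),\\
\mathcal H^-_{ab}&=\sum_\ell\big(\zeta_b\,\bar\omega_{\ell ab}S_\ell+\epsilon_{ab}\,\zeta_a\,\bar\omega_{\ell ba}S_\ell^\top\big).
\end{aligned} \tag{6}$$

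Label the first $2nd$ rows and columns by $(a,j)$ and the others by $(\bar a,j)$, with $1\le j\le d$. Let $\mathrm{Str}$ be the sum of the diagonal entries, with those at $(a,j)$ and $(\bar a,j)$ multiplied by $\epsilon_a$. Put

$$\mathcal Z=\exp\sum_{i\ge1}\frac{\mathrm{Str}\,\mathcal H^i}{2i},\qquad
\Gamma=(I-\mathcal H)^{-1}\mathcal C,\qquad
\mathcal C=\begin{bmatrix}0&I_{2nd}\\ \mathrm{diag}(\epsilon_a)\otimes I_d&0\end{bmatrix}. \tag{7}$$

Every term of $\mathcal H$ contains some $\zeta_a$, so $\mathcal H^{nT+1}=0$ and all series in (7) terminate.

Finally, for $j,k\in\{1,\dots,d\}^n$, consider the list of labels

$$(1,j_1),\ (\bar1,k_1),\ \dots,\ (n,j_n),\ (\bar n,k_n).$$

For each partition of this list into pairs $(\alpha,\beta)$, with $\alpha$ preceding $\beta$, multiply the entries $\Gamma_{\alpha\beta}$. The sum of these products is the hafnian $\mathrm{haf}_{jk}\Gamma$. For $n=2$ it has three terms.

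**Theorem 1 (Exact separation principle).** *Let Assumptions 1 and 2 hold, with $\Sigma_\theta$ given as in (1).*

*(i) For all $n,T\ge1$ and $j,k\in\{1,\dots,d\}^n$,*

$$\sum_{h_1,\dots,h_n=0}^{T}\zeta_1^{h_1}\cdots\zeta_n^{h_n}\,[\mathcal M_{h_1,\dots,h_n}]_{jk}=\big\langle\mathcal Z\;\mathrm{haf}_{jk}\Gamma\big\rangle_\omega . \tag{8}$$

*(ii) Let $v_0=x_0$ and $v_i=Bu(t+i-1)$ for $1\le i\le T$. Define $\mu(u_f)\in\mathbb R^{pT}$ and $\Omega(u_f)\in\mathbb R^{pT\times pT}$ by their blocks, for $1\le h,h'\le T$:*

$$\mu_h=C\sum_{i=0}^h\mathcal M_{h-i}v_i,$$

$$\mathrm{vec}\,\Omega_{hh'}=(C\otimes C)\sum_{i'=0}^{h'}\sum_{i=0}^{h}\mathcal M_{h'-i',\,h-i}(v_{i'}\otimes v_i)-\mu_{h'}\otimes\mu_h .$$

*Then $\mathbb E[\bar y_f\mid\mathcal D]=\mu(u_f)$ and*

$$FCE(u_f)=\underbrace{\|y_r-\mu(u_f)\|_{Q_o}^2+\|u_r-u_f\|_R^2}_{J(u_f)}+\underbrace{\mathrm{Tr}[Q_o\Omega(u_f)]}_{r(u_f)} . \tag{9}$$

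*The map $\mu$ is affine, and $r$ is a nonnegative convex quadratic function.*

*(iii) For fixed $n$, all moments in (8) can be computed with*

$$O\big((Td^3+d^{2n})(nT+1)^{2n+4\kappa n(2n+1)}\big)$$

*arithmetic operations. In particular, $d^4(2T+1)^{O(\kappa)}$ operations give the coefficients of $FCE$ and $\mu$ as functions of $u_f$.*

**Proof.** See the Appendix. $\square$

The design therefore keeps the two stages of [5]. The offline stage maps $(\bar\theta,\Sigma_\theta)$ to the moments, and does not involve the initial condition, the references or the weights. The online stage minimizes (9), which is a strictly convex quadratic program when the constraints are polyhedral.

**Remark 2 (Size of the exponent).** Take $n=2$ and $\kappa=1$, with symmetric factors. The pairs with $a=b>2$ cancel in (6), leaving eight even and eight odd symbols besides $\zeta_1,\zeta_2$. Fast polynomial multiplication then lowers the count to $O((Td^3+d^4)T^{10}\log T)$. This is still expensive, and we do not claim that (8) is practical for long horizons. Sections 5 and 6 give cheaper formulas.

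**Corollary 1.** *Under Assumptions 1 and 2 and for fixed $\kappa$, polynomially many arithmetic operations give the exact value of:*

*(a) $\mathbb E[L_t(u_f)^j\mid\mathcal D]$, for each fixed positive integer $j$;*

*(b) the posterior expected quadratic cost over $T$ steps of the noisy plant under a given feedback $u(s)=K_c\varphi(s)+u^0(s)$, provided that the future innovations are zero-mean and uncorrelated given $(\theta,\mathcal D)$, with known covariance.*

*The same holds for the FCE under a scale mixture $\theta\mid\mathcal D,\lambda\sim\mathcal N(\bar\theta,\lambda\Sigma_\theta)$, if the moments $\mathbb E[\lambda^i\mid\mathcal D]$, $i\le T$, are finite and given.*

**Proof.** For (a), $L_t^j$ is a polynomial of degree at most $2j$ in the entries of $A^0,\dots,A^T$, so (8) applies with $n=2j$.

For (b), the closed-loop regressor satisfies

$$\varphi(s+1)=(A+BK_c)\varphi(s)+Bu^0(s)+C^\top e(s).$$

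After averaging over the innovations, the cost is quadratic in the powers of $A+BK_c$. The proof of (8) uses no structure of $\bar A$, so it applies with $\bar A+BK_c$.

For the mixture, the FCE given $\lambda$ is a polynomial in $\lambda$ of degree at most $T$. Interpolate it from $T+1$ values and average over $\lambda$. $\square$

The mixture case covers an unknown $\sigma^2$ under the non-informative prior.

### 4.1 On the role of the Kronecker structure

Consider instances with rational entries, with $T$ written in unary and $\Sigma_\theta$ given as in (1). Let $|\mathcal I|$ be the length of an instance. The numbers produced in Theorem 1 have polynomial length, so the FCE can be computed in time $|\mathcal I|^{O(\kappa)}$. The next result shows that this dependence on $\kappa$ belongs to the problem itself. Recall that the Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$.

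**Theorem 2.** *Under Assumptions 1 and 2, consider the exact computation of either $FCE(u_f)$ or its unconstrained minimizer. Both tasks are #P-hard under polynomial-time Turing reductions. Unless ETH fails, neither can be done in time $f(\kappa)|\mathcal I|^{o(\kappa)}$ for any computable $f$. This holds even if $m=\rho=1$, $\bar\theta=0$, $\Sigma_\theta\succ0$, the weights are identities and the rows of $\Theta$ are independent.*

**Proof.** See the Appendix. $\square$

Thus independent output channels with a common coefficient covariance are tractable, while a separate covariance for each channel makes exact evaluation hard in the worst case.

## 5 The single-output case

For $p=1$ the odd symbols are unnecessary. We start from an identity valid for every $p$; a related one appears in [14]. Put $\tilde\Theta=\Theta-\bar\Theta$ and $H_i=\bar A^{i-1}C^\top$. Let $w_h=\tilde\Theta x_h$ and $w_f=\mathrm{col}(w_0,\dots,w_{T-1})$.

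**Lemma 1.** *Under Assumption 1,*

$$w_h=\tilde\Theta\Big(\hat x_h+\sum_{i<h}H_{h-i}w_i\Big),\qquad \bar y_f=\hat y_f+\bar W^{-1}w_f . \tag{10}$$

*Consequently, with $\hat J(u_f)=\|y_r-\hat y_f\|_{Q_o}^2+\|u_r-u_f\|_R^2$,*

$$L_t(u_f)=\hat J(u_f)-2(y_r-\hat y_f)^\top Q_o\bar W^{-1}w_f+\|w_f\|_{\bar Q}^2 . \tag{11}$$

**Proof.** By (2), $x_{h+1}-\hat x_{h+1}=\bar A(x_h-\hat x_h)+C^\top w_h$, and $x_0=\hat x_0$. This gives the first identity. The output differences $o_h=C(x_{h+1}-\hat x_{h+1})$ satisfy $o_h=\sum_{k=1}^h\bar\phi_k^yo_{h-k}+w_h$, which is the second. Substitution gives (11). $\square$

For $p=1$, work modulo $\zeta_1^T$ and $\zeta_2^T$, and set

$$w(\zeta)=\sum_{h=0}^{T-1}w_h\zeta^h,\qquad \hat x(\zeta)=\sum_{h=0}^{T-1}\hat x_h\zeta^h,\qquad H(\zeta)=\sum_{h=1}^{T-1}H_h\zeta^h .$$

Let $\psi=s_1H(\zeta_1)+s_2H(\zeta_2)$, where $s_1,s_2$ are commuting variables. Let $\mathcal L$ be the linear map that replaces $s_1^is_2^j$ by $i!\,j!$.

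**Theorem 3 (FCE with one output).** *Under Assumptions 1 and 2 with $p=1$,*

$$\begin{aligned}
\mathbb E[w(\zeta_1)\mid\mathcal D]&=\mathcal L\Big[e^{\psi^\top\Sigma_\theta\psi/2}\,\hat x(\zeta_1)^\top\Sigma_\theta\psi\,\big|_{s_2=0}\Big],\\
\mathbb E[w(\zeta_1)w(\zeta_2)\mid\mathcal D]&=\mathcal L\Big[e^{\psi^\top\Sigma_\theta\psi/2}\,\hat x(\zeta_1)^\top\big(\Sigma_\theta+\Sigma_\theta\psi\psi^\top\Sigma_\theta\big)\hat x(\zeta_2)\Big].
\end{aligned}$$

*Together with (11), these give $FCE(u_f)$ exactly in $O(T^4\log T+Td^2)$ arithmetic operations.*

**Proof.** Let $\tilde\theta=\theta-\bar\theta$. By (10),

$$w(\zeta_a)=\frac{\tilde\theta^\top\hat x(\zeta_a)}{1-\tilde\theta^\top H(\zeta_a)}=\mathcal L\big[\tilde\theta^\top\hat x(\zeta_a)\,e^{s_a\tilde\theta^\top H(\zeta_a)}\big],\qquad a=1,2,$$

and all series terminate. The formulas follow by differentiating $\mathbb E[e^{\tilde\theta^\top\psi}\mid\mathcal D]=e^{\psi^\top\Sigma_\theta\psi/2}$ once and twice in $\psi$.

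Computing the vectors $\hat x_h,H_h$ and their $\Sigma_\theta$-inner products costs $O(Td^2+T^2d)$, and $T^2d\le T^3+Td^2$. The exponential splits into three factors, corresponding to $s_1^2$, $s_1s_2$ and $s_2^2$. Each needs at most $T$ powers of a polynomial in $(\zeta_1,\zeta_2)$. There remains a bounded number of products of polynomials in four variables, of degree less than $T$ in each. Each product costs $O(T^4\log T)$ by the fast Fourier transform. $\square$

## 6 Connection with the frozen-weight and linearized costs

The accuracy sought in [5] is $o_P(1/N)$. At that accuracy, the posterior mean and covariance suffice for the original cost even without Gaussianity. Let $\hat X=[\hat x_0\ \cdots\ \hat x_{T-1}]$ and $b_f=\mathrm{col}(b_0,\dots,b_{T-1})$, where

$$b_h=\sum_\ell\sum_{i<h}\Lambda_\ell H_{h-i}^\top S_\ell\,\hat x_i .$$

**Proposition 1.** *Let Assumption 1 hold. Fix $T,\rho,x_0,u_f$, the references and the weights. Suppose that $\bar\theta=O_P(1)$ and $\mathbb E[\|\theta-\bar\theta\|^{2T}\mid\mathcal D]=O_P(N^{-T})$. Then*

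$$\begin{aligned}
FCE(u_f)={}&\hat J(u_f)+\mathrm{Tr}\Big[\bar Q\sum_\ell(\hat X^\top S_\ell\hat X)\otimes\Lambda_\ell\Big]\\
&-2(y_r-\hat y_f)^\top Q_o\bar W^{-1}b_f+O_P(N^{-3/2}).
\end{aligned} \tag{12}$$

*Under Assumption 2 the remainder is $O_P(N^{-2})$.*

**Proof.** The cost (11) is a polynomial of degree at most $2T$ in $\tilde\Theta$, with $O_P(1)$ coefficients. By Jensen's inequality, its part of degree $i$ has conditional mean $O_P(N^{-i/2})$. The linear part has zero mean, and under Assumption 2 so does the cubic part.

By (10), the linear and quadratic parts of $w_h$ are $\tilde\Theta\hat x_h$ and $\sum_{i<h}\tilde\Theta H_{h-i}\tilde\Theta\hat x_i$. For $\mathcal D$-measurable $x,x'\in\mathbb R^d$ and $H\in\mathbb R^{d\times p}$, (1) gives

$$\mathbb E[\tilde\Theta xx'^\top\tilde\Theta^\top\mid\mathcal D]=\sum_\ell(x^\top S_\ell x')\Lambda_\ell,\qquad
\mathbb E[\tilde\Theta H\tilde\Theta\mid\mathcal D]=\sum_\ell\Lambda_\ell H^\top S_\ell .$$

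Substitution in (11) proves (12). $\square$

The first line of (12) is the linearized cost of [13]. The term containing $b_f$ is the leading part of the cross term neglected there. It is linear in $\Sigma_\theta$, as the regularizer is.

## 7 An analytical example

Take $m=p=\rho=1$, $T=2$, $x_0=\mathrm{col}(1,0)$, zero references and identity weights. Let $\Theta=[a\ \ b]$ have posterior $\mathcal N\big((\tfrac12,1),sI_2\big)$, with $s=1/N$. The second input affects no predicted output, so set $u_f=\mathrm{col}(u,0)$. Then $\bar y_f=\mathrm{col}(a,\,a^2+bu)$, and the squared norm averaged in (3) is $a^2+(a/2+bu)^2$.

Using $\mathbb E a^2=\frac14+s$ and $\mathbb E a^4=\frac1{16}+\frac32s+3s^2$, we obtain the following table. The last column is the FCE of each minimizer minus the optimal FCE.

| Design | Objective minus $\frac5{16}$ | Minimizer | Excess FCE |
|---|---|---|---|
| Exact, (9) | $\frac52s+3s^2+(\frac12+2s)u+(2+s)u^2$ | $-\frac{1+4s}{8+4s}$ | $0$ |
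| Certainty equivalence, $\hat J$ | $\frac12u+2u^2$ | $-\frac18$ | $\frac{49}{64}\cdot\frac{s^2}{2+s}$ |
| Frozen weight [5] | $\frac54s+\frac12u+(2+s)u^2$ | $-\frac1{8+4s}$ | $\frac{s^2}{2+s}$ |
| Linearized [13] | $2s+\frac12u+(2+s)u^2$ | $-\frac1{8+4s}$ | $\frac{s^2}{2+s}$ |

Three conclusions follow.

- The error $FCE-FCE_{\rm fr}=(\frac54+2u)/N+3/N^2$ has the same order as the regularizer.
- Here uncertainty calls for a larger input, while both approximate regularizers shrink it. For every $N$, they have a higher FCE than certainty equivalence.
- Assumption 2 cannot simply be dropped from Theorem 1. If $a=\frac12\pm\sqrt s$ with equal probabilities, independently of $b$, then $\bar\theta$ and $\Sigma_\theta$ are unchanged, but $3s^2$ becomes $s^2$.

## 8 Concluding remarks and future directions

For finite-order ARX predictors with Gaussian posteriors, the separation principle holds exactly for the original quadratic cost. It is computable in polynomial time when the covariance has a bounded number of Kronecker terms, and under ETH the exponent must grow linearly with that number. The lower bound concerns exact evaluation only, and we have not addressed truncation errors or closed-loop stability. Natural next steps are to lower the exponent for several outputs and to measure the effect of the exact cost in receding-horizon experiments.

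## Appendix

### A Gaussian identity in the auxiliary algebra

For $1\le a\le2n$, introduce $d$-vectors of symbols $\xi_a,\bar\xi_a$ of parity $|a|$. Let $\langle\cdot\rangle_\xi$ be the bracket (4) for the pairs $(\xi_{a,j},\bar\xi_{a,j})$. Stack these symbols as $\chi=\mathrm{col}(\xi,\bar\xi)$, labelled like the rows of (5).

We use left derivatives. They vanish on $\mathcal R$ and satisfy $\partial(fg)=(\partial f)g\pm f\,\partial g$, with the minus sign exactly when both $\partial$ and $f$ are odd. Define

$$D_{(a,j)}=\partial/\partial\bar\xi_{a,j},\qquad D_{(\bar a,j)}=\epsilon_a\,\partial/\partial\xi_{a,j}.$$

Then $D_\alpha\chi_\beta=\mathcal C_{\alpha\beta}$, and

$$\langle\chi_\alpha f\rangle_\xi=\langle D_\alpha f\rangle_\xi . \tag{13}$$

It suffices to check (13) on monomials. For an even pair it reads $k!=k\,(k-1)!$. For an odd pair it reads $\langle\xi\bar\xi\rangle=1$ and $\langle\bar\xi\xi\rangle=-1$.

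Write $\Phi_{jk}=\prod_{a=1}^n\xi_{a,j_a}\bar\xi_{a,k_a}$, a product of even symbols. The next lemma is the classical Wick formula of the supersymmetry method [8]. We include a proof to fix the signs.

**Lemma 2.** *Let $q$ be even and homogeneous of degree two in $\chi$, with coefficients in the ideal of $\mathcal R$ generated by the $\zeta_a$. Define $\mathcal H_q$ by $Dq=\mathcal H_q\chi$, and define $\mathcal Z_q,\Gamma_q$ from $\mathcal H_q$ as in (7). Then*

$$\langle\Phi_{jk}e^q\rangle_\xi=\mathcal Z_q\,\mathrm{haf}_{jk}\Gamma_q .$$

**Proof.** Let $\tau$ be a scalar and $Z(\tau)=\langle e^{\tau q}\rangle_\xi$. This is a polynomial in $\tau$, because $q$ is nilpotent. As $q$ is even, (13) gives the vector identity

$$\langle\chi e^{\tau q}f\rangle_\xi=\tau\mathcal H_q\langle\chi e^{\tau q}f\rangle_\xi+\langle e^{\tau q}Df\rangle_\xi .$$

Hence

$$\langle\chi e^{\tau q}f\rangle_\xi=(I-\tau\mathcal H_q)^{-1}\langle e^{\tau q}Df\rangle_\xi . \tag{14}$$

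In particular, $\langle\chi_\alpha\chi_\beta e^{\tau q}\rangle_\xi=[(I-\tau\mathcal H_q)^{-1}\mathcal C]_{\alpha\beta}Z(\tau)$.

Euler's identity states that $2q=\sum_\alpha\chi_\alpha\,\partial q/\partial\chi_\alpha$. Moving each $\chi_\alpha$ to the right turns it into

$$2q=\sum_{a,j}\Big[(\mathcal H_q\chi)_{(\bar a,j)}\,\xi_{a,j}+\epsilon_a(\mathcal H_q\chi)_{(a,j)}\,\bar\xi_{a,j}\Big].$$

Multiply by $e^{\tau q}$ and take brackets. With $Y=\mathcal H_q(I-\tau\mathcal H_q)^{-1}$,

$$2Z'=\sum_{a,j}\Big[(Y\mathcal C)_{(\bar a,j),(a,j)}+\epsilon_a(Y\mathcal C)_{(a,j),(\bar a,j)}\Big]Z=(\mathrm{Str}\,Y)\,Z .$$

The diagonal entries of $Y$ are even, so they commute with everything. Integrating from $Z(0)=1$ gives $Z(1)=\mathcal Z_q$.

Finally, for labels $\alpha_1,\dots,\alpha_{2n}$ of even symbols, (14) with $\tau=1$ yields

$$\Big\langle e^q\prod_{i}\chi_{\alpha_i}\Big\rangle_\xi=\sum_{i\ge2}(\Gamma_q)_{\alpha_1\alpha_i}\Big\langle e^q\prod_{i'\ne1,i}\chi_{\alpha_{i'}}\Big\rangle_\xi .$$

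Iterating this recursion produces $\mathcal Z_q$ times the sum over pairings. $\square$

### Proof of Theorem 1

*Step 1: the resolvents as a bracket.* Let $q_A=\sum_{a=1}^{2n}\zeta_a\bar\xi_a^\top A\xi_a$. Then $\mathcal H_{q_A}=\mathrm{diag}(\Delta\otimes A,\Delta\otimes A^\top)$. The indices $a$ and $a+n$ cancel in every $\mathrm{Str}\,\mathcal H_{q_A}^i$, so $\mathcal Z_{q_A}=1$. This cancellation is the purpose of the odd symbols. Only the pairing of each $(a,j_a)$ with $(\bar a,k_a)$ contributes to the hafnian. By Lemma 2,

$$\prod_{a=1}^n\big[(I-\zeta_aA)^{-1}\big]_{j_ak_a}=\langle\Phi_{jk}e^{q_A}\rangle_\xi . \tag{15}$$

The conditional mean of the left side is the left side of (8).

*Step 2: averaging over the posterior.* We have $q_A=\sum_{i,l}A_{il}X_{il}$, where the elements $X_{il}=\sum_a\zeta_a\bar\xi_{a,i}\xi_{a,l}$ are even and nilpotent. They can therefore be substituted into the Gaussian moment generating function. This gives

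$$\mathbb E[e^{q_A}\mid\mathcal D]=e^{q_{\bar A}+\Upsilon},\qquad \Upsilon=\tfrac12\sum_{a,b}\Upsilon_{ab},$$

where

$$\Upsilon_{ab}=\zeta_a\zeta_b\sum_{i,l,i',l'}\mathrm{Cov}(A_{il},A_{i'l'}\mid\mathcal D)\,(\bar\xi_{a,i}\xi_{a,l})(\bar\xi_{b,i'}\xi_{b,l'})=\Upsilon_{ba}.$$

By (1), the covariance equals $\sum_\ell(V_\ell)_{ii'}(S_\ell)_{ll'}$. Moving $\xi_{a,l}$ across the even product $\bar\xi_{b,i'}\xi_{b,l'}$ introduces no sign. Thus

$$\Upsilon=\sum_\ell\sum_{a\le b}f_{\ell ab}\,g_{\ell ab},\qquad
f_{\ell ab}=\frac{\zeta_a\,\bar\xi_a^\top V_\ell\bar\xi_b}{1+\delta_{ab}},\qquad
g_{\ell ab}=\zeta_b\,\xi_b^\top S_\ell^\top\xi_a .$$

*Step 3: decoupling.* Let $f,g$ be nilpotent elements that do not contain the pair $(\omega,\bar\omega)$ and have its parity. Then

$$e^{fg}=\langle e^{f\omega+\bar\omega g}\rangle_\omega .$$

Indeed, in the even case the right side is $\sum_if^ig^i\,i!/(i!)^2$, and in the odd case both sides equal $1+fg$. This is the Hubbard–Stratonovich identity. Applying it to each triple $(\ell,a,b)$ gives

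$$\mathbb E[e^{q_A}\mid\mathcal D]=\langle e^q\rangle_\omega,\qquad
q=q_{\bar A}+\sum_\ell\sum_{a\le b}\big(f_{\ell ab}\,\omega_{\ell ab}+\bar\omega_{\ell ab}\,g_{\ell ab}\big).$$

The element $q$ satisfies the hypotheses of Lemma 2.

*Step 4: identifying $\mathcal H_q$.* For a real matrix $M$ and symbols $\omega,\bar\omega$ of parity $|a|+|b|$, the product rule gives

$$\begin{aligned}
\partial_{\bar\xi_c}\big[(\bar\xi_a^\top M\bar\xi_b)\,\omega\big]&=\delta_{ca}\epsilon_b\epsilon_{ab}\,\omega M\bar\xi_b+\delta_{cb}\epsilon_a\,\omega M^\top\bar\xi_a,\\
\epsilon_c\,\partial_{\xi_c}\big[\bar\omega\,(\xi_b^\top M^\top\xi_a)\big]&=\delta_{ca}\,\bar\omega M\xi_b+\delta_{cb}\epsilon_{ab}\,\bar\omega M^\top\xi_a .
\end{aligned}$$

Summing these shows that $\mathcal H_q$ is the matrix $\mathcal H$ of (5)–(6). The two brackets commute, since each replaces even products of its own symbols by numbers. Therefore, by Lemma 2, the conditional mean of (15) is

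$$\big\langle\langle\Phi_{jk}e^q\rangle_\xi\big\rangle_\omega=\langle\mathcal Z\,\mathrm{haf}_{jk}\Gamma\rangle_\omega .$$

This proves (i).

*Step 5: the cost.* By (2), $x_h=\sum_{i=0}^hA^{h-i}v_i$. Also $\mathrm{vec}(x_hx_{h'}^\top)=x_{h'}\otimes x_h$. Hence $\mu$ and $\Omega$ are the conditional mean and covariance of $\bar y_f$, and (9) follows. Moreover $r(u_f)=\mathbb E[\|\bar y_f-\mu\|_{Q_o}^2\mid\mathcal D]$, and both $\bar y_f$ and $\mu$ are affine in $u_f$. This proves (ii).

*Step 6: operation count.* All computations take place in the subalgebra of $\mathcal R$ spanned by monomials whose total degree in $(\omega,\bar\omega)$ is at most their total degree in $\zeta$. The latter is at most $nT$. There are $2\kappa n(2n+1)$ symbols $\omega,\bar\omega$, so this subalgebra has dimension at most

$$D_0=(nT+1)^{n+2\kappa n(2n+1)} .$$

A sum, product or bracket in it costs $O(D_0^2)$ arithmetic operations. For fixed $n$, the powers $\mathcal H,\dots,\mathcal H^{nT}$, and hence $\mathcal Z$ and $\Gamma$, need $O(Td^3)$ such steps. The right sides of (8) need $O(d^{2n})$ more.

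For the FCE take $n=2$, and note that $\mathcal M_{h,0}=\mathcal M_h\otimes I$. Assembling the coefficients of $FCE$ and $\mu$ from the moments costs $O(d^4T^4)$. This proves (iii).

For rational data, the intermediate numbers are polynomials of degree at most $nT$ in the entries of $\bar A,S_\ell,V_\ell$. Their coefficients have a common denominator and numerators of polynomial length. Hence these numbers have polynomial length, as used in Section 4.1. $\square$

### Proof of Theorem 2

We reduce from counting the $k$-cliques of a graph on $\{1,\dots,n\}$, with $2\le k\le n$. Symbols introduced in this proof are local to it. We use two known results.

- Counting perfect matchings is #P-hard [16]. The perfect matchings of a graph with $2k$ vertices are the $k$-cliques of the complement of its line graph, so counting $k$-cliques is #P-hard when $k$ is part of the input.
- Under ETH, the existence of a $k$-clique cannot be decided in time $f(k)n^{o(k)}$ for any computable $f$ [3].

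It therefore suffices to count $k$-cliques in time polynomial in $n$, using queries to instances with $\kappa=k+2$.

*Step 1: cliques as a Gaussian mean.* Let $\eta\sim\mathcal N(0,I_k)$ and $\tau_i=\eta_i^2$. By interpolation, find a polynomial $a(x,x')$, of degree less than $n$ in each variable, that agrees with the adjacency matrix on $\{1,\dots,n\}^2$. Find also a polynomial $\pi$ of degree at most $n^2$ with

$$\mathbb E[\pi(\tau_1)\tau_1^j]=\sum_{x=1}^nx^j,\qquad 0\le j\le n^2 .$$

This linear system has the positive definite integer matrix $[\mathbb E\tau_1^{i+j}]$, and is solved in polynomial time. Put

$$P(\tau)=\prod_{i=1}^k\pi(\tau_i)\prod_{i<j}a(\tau_i,\tau_j).$$

The second product has degree at most $n^2$ in each variable. By independence,

$$\mathbb EP(\tau)=\sum_{x\in\{1,\dots,n\}^k}\ \prod_{i<j}a(x_i,x_j),$$

which is $k!$ times the number of $k$-cliques. Since $\deg P\le2n^3$ and $P(0)$ is known, it suffices to compute $\mathbb EP_\nu$ for each homogeneous part $P_\nu$ of degree $\nu\ge1$.

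*Step 2: $P_\nu$ as a trace.* Following Valiant [15], write $P=b^\top(I-U(\tau))^{-1}c$, where $U$ is strictly upper triangular with entries that are linear forms in $\tau$. Constants and variables have such representations of sizes one and two. Sums use block diagonal matrices, and products use

$$U=\begin{bmatrix}U_1&c_1b_2^\top U_2\\0&U_2\end{bmatrix},\qquad
b=\begin{bmatrix}b_1\\0\end{bmatrix},\qquad
c=\begin{bmatrix}c_1b_2^\top c_2\\c_2\end{bmatrix}.$$

Sizes add at each operation, so the formula for $P$ gives a representation in polynomial time. We then have $P_\nu=b^\top U^\nu c$.

Let $\Pi(\tau)=\sum_i\tau_i\Pi_i$ be the $\nu\times\nu$ block matrix with $U$ in positions $(j,j+1)$, with $Ucb^\top$ in position $(\nu,1)$, and with zeros elsewhere. Its cyclic structure gives

$$\mathrm{Tr}\,\Pi^j=0\quad(0<j<\nu),\qquad \mathrm{Tr}\,\Pi^\nu=\nu P_\nu . \tag{16}$$

*Step 3: passing to covariance matrices.* Define the symmetric matrices

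$$G_i(\alpha,\beta)=I_2\otimes\frac{\Pi_i+\Pi_i^\top}2+\alpha\begin{bmatrix}0&1\\-1&0\end{bmatrix}\otimes\frac{\Pi_i-\Pi_i^\top}2+\beta I .$$

Put $G=\sum_i\tau_iG_i$. Let $g$ be a standard Gaussian vector independent of $\eta$, and let $\Psi(\alpha,\beta)=\mathbb E(g^\top Gg)^\nu$. This is a polynomial of degree at most $\nu$.

For real symmetric $G$, the moment generating function of a Gaussian quadratic form gives the formal identity

$$\sum_{j\ge0}\frac{x^j}{j!}\,\mathbb E_g(g^\top Gg)^j=\exp\sum_{j\ge1}\frac{(2x)^j}{2j}\mathrm{Tr}\,G^j .$$

Its coefficients are polynomials in $G$, so it also holds for complex symmetric $G$.

At $(\alpha,\beta)=(\sqrt{-1},0)$, the $2\times2$ factor of the second term of $G_i$ has eigenvalues $\pm1$. Hence $G$ is similar to $\mathrm{diag}(\Pi,\Pi^\top)$. Comparing coefficients of $x^\nu$ and using (16),

$$\Psi(\sqrt{-1},0)=2^\nu\nu!\;\mathbb EP_\nu .$$

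By interpolation, it suffices to evaluate $\Psi$ for $\alpha\in\{0,\dots,\nu\}$ and $\beta\in\{\beta_0,\dots,\beta_0+\nu\}$. Using diagonal dominance, choose an integer $\beta_0$ of polynomial length such that every $G_i$ is positive definite on this grid.

*Step 4: the plant.* Fix a grid point. Take $h_i\sim\mathcal N(0,G_i)$ and $\gamma\sim\mathcal N(0,1)$, with $\eta,g,\gamma,h_1,\dots,h_k$ independent. Partition the output into a scalar $y^0$, a vector $y^1$ of the size of $g$, and a vector $y^2\in\mathbb R^k$. Consider the first-order predictor

$$\begin{aligned}
y^0(s)&=\eta^\top y^2(s-1)+\gamma\,u(s-1),\\
y^1(s)&=g\,y^0(s-1),\\
y^2_i(s)&=h_i^\top y^1(s-1),\qquad 1\le i\le k .
\end{aligned}$$

The rows of $\Theta$ are independent, centered and Gaussian. They fall into $k+2$ groups with a common covariance in each group, since all rows of $y^1$ share one. Thus (1) holds with $\kappa=k+2$, where $\Lambda_\ell$ is the diagonal projector onto group $\ell$ and $S_\ell$ is its row covariance.

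Set $x_0=0$, $y_r=0$ and $T=3\nu+2$, and take identity weights. Then

$$FCE(u_f)=u_f^\top Mu_f+\|u_r-u_f\|^2$$

for some $M\succeq0$. Let $\varrho=\sum_i\eta_ih_i^\top g$. A unit pulse at time $t$ produces the output $\mathrm{col}(\gamma\varrho^\nu,0,0)$ at the last time $t+1+3\nu$ of the horizon. Delaying the pulse by one step removes exactly this sample from the cost. Given $(\eta,g)$, the variable $\varrho$ is $\mathcal N(0,g^\top Gg)$. Therefore

$$M_{11}-M_{22}=\mathbb E[\gamma^2\varrho^{2\nu}]=(2\nu-1)!!\;\Psi(\alpha,\beta).$$

Two values of the FCE thus give $\Psi(\alpha,\beta)$. The unconstrained minimizer is $(I+M)^{-1}u_r$, so $T$ minimizers, one for each coordinate vector $u_r$, also determine $M$.

Finally, replace every $S_\ell$ by $S_\ell+\varepsilon I$. For $\varepsilon>0$ this makes $\Sigma_\theta$ positive definite, and it preserves $\kappa$ and the independence of the rows. The matrix $M$ is a polynomial in $\varepsilon$ of degree at most $T$, so its entries at $\varepsilon=0$ follow from those at $\varepsilon=1,\dots,T+1$. The number and the lengths of all queries are bounded by a polynomial in $n$ whose degree does not depend on $k$. $\square$
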